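# SCOM: How Few Messages Does Federated Online Monitoring Need When the Server Knows the Features?

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated online monitoring, a server selects $M$ of $N$ units in each of $T$ trials, and rewards stay with the units. The FCOM algorithm exchanges model statistics only logarithmically often, but it also collects a score from every unit in every trial. We ask how many uploads are needed when all of them are counted. We consider bounded $p$-dimensional linear reward models of joint rank at most $K$, Gaussian noise, and worst-case bounded features known to the server. For regret budgets $R$ separated from $\sqrt T$ and from $T$ by a factor polynomial in $N$, $p$ and $\ln T$, the answer is
$$\Theta\!\left(K(N+p)\,\frac{\ln T}{\ln (R/\sqrt T)}\right).$$
If the decision to upload cannot depend on unreported rewards, $K(N+p)$ is replaced by $Np$, even at rank one. The upper bound rests on a new determinant inequality for polynomially parametrized models. The protocol attaining it is not computationally efficient.

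## I. Introduction

A system that can examine only part of a population must repeatedly decide which units deserve attention. Kosolwattana, Wang, Al Kontar and Lin [1] study this task when observations remain with the units and the reward models share a low-rank representation. Their algorithm, FCOM, uploads model statistics when a determinant has grown enough, and their communication bound is logarithmic in the horizon.

That bound leaves out the cost of the selection itself. The monitoring budget is global, so units must be compared with one another. FCOM does this by sending all $N$ upper confidence bound (UCB) scores to the server in each trial, which takes $NT$ further uploads. With private features, either regret or communication must be linear in $T$ in the worst case (Section III-A). In the Alzheimer's disease study of [1], however, the features are powers of time, and only the rewards are private. The true cost of monitoring is then a nontrivial question.

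A simple solution is to poll a unit whenever the determinant of its own design matrix doubles. This takes $O(Np\ln T)$ uploads and ignores the shared representation. In [1], the representation appears as a communication expense, costing a factor $K$ relative to a single global model. We show that it can instead save communication, provided the units use their rewards to decide when to speak.

In our protocol, silent collaborative online monitoring (SCOM), the server forecasts every unit's reward. A unit uploads only when its data contradict the forecast by a wide margin, so silence certifies the server's score. The difficulty is to choose forecasts for which a wider margin gives fewer contradictions, although the set of low-rank models is not convex.

For bounded models with Gaussian noise and server-known features, our contributions are as follows.

- We prove a determinant inequality for models that are polynomial in their parameters (Lemma 1).
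- For any $\gamma>1$, SCOM makes at most $12K(N+p)\ln(6pT)/\ln\gamma$ uploads. Its regret bound is $O(\gamma)$ times the standard bound for separate LinUCB models with unrestricted communication (Theorem 1).
- For regret budgets in the range (5), this count is optimal up to an absolute constant, over worst-case features and all event-triggered protocols. It is also attainable with no messages from the server (Theorem 2).
- In the same range, the optimal count for polling protocols has $Np$ in place of $K(N+p)$, whatever the rank (Theorem 3).

## II. Related work

### A. Online monitoring

The top-$M$ monitoring model with representative reward functions was studied centrally in [2] and in federated form in [1]. Both papers concentrate on regret. We fix a regret budget and minimize communication. Our count includes score reports, and our features are known to the server, so it measures a different quantity from the bound in [1].

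### B. Federated online learning

Determinant triggers come from the rarely switching algorithm of Abbasi-Yadkori, Pál and Szepesvári [3], and were brought to federated linear bandits in [4]–[6]. There, each agent chooses its own action. For $N$ agents with a common parameter, He et al. [6] obtain near-optimal regret with $\tilde O(pN^2)$ messages and prove a lower bound of $\Omega(N/\ln(T/N))$.

Ruan, Yang and Zhou [7] show that a centralized linear bandit needs $\Omega(p\ln T/\ln(p\ln T))$ policy switches for $\sqrt T$-type regret. We borrow their idea of revealing a parameter at geometrically finer scales. We combine it with the rectangle argument of communication complexity [8] to handle informative silence and features known in advance.

For nonlinear models, switching bounds such as [9] depend on the eluder dimension [10]. That dimension is at least $Np$ here, because a matrix with one nonzero entry has rank one.

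Uploading only counterexamples is a known way to turn a mistake bound into a distributed protocol [11]. Our forecast is modeled on Littlestone's algorithms [12]. Halving a discretized model class gains one bit per upload, whereas matching our lower bound requires a gain of order $\ln\gamma$. Lemma 1 provides that gain. It is related to the counting of zero patterns of polynomials [13], which concerns exact equalities, and its potential is a Gram determinant of the kind used for the transfinite diameter [14]. Signaling through actions, which we use to remove the server's messages, is familiar from multiplayer bandits [15].

## III. Method

### A. Problem Statement

Let $N,p\ge2$, $T\ge3$, $1\le M<N$ and $1\le K\le\min(N,p)$ be known. An *instance* consists of:

- a matrix $B=[\beta_1,\dots,\beta_N]\in\mathbb R^{p\times N}$ of rank at most $K$, with $\|\beta_i\|_2\le1$;
- an arbitrary array of features $x_{it}\in\mathbb R^p$, with $\|x_{it}\|_2\le1$.

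At the start of trial $t$, the server and unit $i$ see $x_{it}$. The server selects a set $\mathscr A_t$ of $M$ units. Each selected unit privately observes
$$y_{it}=\mu_{it}+\epsilon_{it},\qquad \mu_{it}=\beta_i^\top x_{it},$$
where the $\epsilon_{it}$ are independent standard normal variables. The regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_{|\mathscr A|=M}\sum_{i\in\mathscr A}\mu_{it}-\sum_{i\in\mathscr A_t}\mu_{it}\Big).$$

Before each selection there is a fixed finite sequence of slots, as long as the protocol wishes. Each slot belongs to one unit, which either stays silent or makes an *upload* of any length. The *board* records the outcomes of all past slots.

The server acts on the features, the board and shared random coins. A unit may act on all of these and on its own observed rewards. Thus messages from the server are free unless stated otherwise. We write $U(T)$ for the number of uploads.

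A protocol is a *polling* protocol if the decision to upload depends only on the features, the board and the coins. This includes adaptive batch schedules and determinant triggers on the raw features. FCOM's trigger involves estimated membership vectors, so it need not be of this type.

Without server-known features, the problem has no sublinear solution. Take $\beta_1=e_1$ and all other $\beta_i=0$, and let $x_{1t}=\pm e_1$ have independent fair signs seen only by unit 1. The selection made after silence loses $1$ for one of the two signs. Hence $\mathbb E[\mathrm{Reg}(T)+U(T)]\ge T/2$.

### B. Silent Collaborative Online Monitoring

#### 1) A potential for the shared representation

As in [1], write $\beta_i=Qc_i$ with $Q\in\mathbb R^{p\times K}$. The parameter $\theta=(Q,c_1,\dots,c_N)$ has $n=K(N+p)$ coordinates, and each mean reward
$$f_{i,x}(\theta)=x^\top Qc_i$$
is a polynomial of degree at most $\Delta=2$. Lemma 1 and Proposition 1 hold for all integers $n,\Delta\ge1$.

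Let $\psi_D(\theta)$ list the $m_D=\binom{n+D}{n}$ monomials of degree at most $D$. For a measurable subset $V$ of $V_\circ=[-2,2]^n$, define
$$G_D(V)=\int_V\psi_D(\theta)\psi_D(\theta)^\top d\theta .$$
This matrix is positive definite when $V$ has positive measure. From now on fix $D=\Delta(n+1)-1$ and put
$$\Phi(V)=\frac{\ln\det G_D(V)}{m_D},$$
with $\Phi=-\infty$ on null sets. The potential $\Phi$ is monotone under inclusion. Write
$$V[f,a,w]=\{\theta\in V:|f(\theta)-a|\le w\}.$$

The next lemma says that two well-separated answers to the same query cannot both leave the potential nearly unchanged.

**Lemma 1.** *Let $V\subseteq V_\circ$ have positive measure, let $f$ be a polynomial of degree at most $\Delta$, and let $\gamma>1$. If $w_0,w_1>0$ and $|a_0-a_1|\ge\gamma(w_0+w_1)$, then*
$$\Phi(V[f,a_0,w_0])+\Phi(V[f,a_1,w_1])\le2\Phi(V)-\ln\gamma .$$

It yields a forecast that can only be contradicted at a large cost in potential.

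**Proposition 1.** *For $V$, $f$ and $\gamma$ as in Lemma 1, there is a number $h(V,f)$ such that, for all $a\in\mathbb R$ and $w>0$,*
$$|h(V,f)-a|>\gamma w\quad\Longrightarrow\quad\Phi(V[f,a,w])\le\Phi(V)-\tfrac12\ln\gamma .$$

Both proofs are in Appendix A.

#### 2) SCOM algorithm

Fix $\gamma>1$ and a $1/T$-net $\mathcal X$ of the unit ball, contained in that ball, with $|\mathcal X|\le(3T)^p$. Let $\bar x$ be a nearest point of $\mathcal X$ to $x$. Set
$$\alpha=1+\sqrt{p\ln(1+T)+2\ln(NT)},\qquad \Phi_{\min}=\Phi(V_\circ)-6n\ln(6pT).$$
The server keeps a parameter set $V$, which is determined by the past uploads. It also stores a forecast $h_i:\mathcal X\to\mathbb R$ for each unit.

**Step-1 Local update.** A monitored unit updates
$$A_i=I+\sum_s x_{is}x_{is}^\top,\qquad \hat\beta_i=A_i^{-1}\sum_s x_{is}y_{is},$$
where the sums run over the trials in which it was monitored. For $x\in\mathcal X$, let $a_i(x)$ be a nearest point of $\frac1T\mathbb Z\cap[-1,1]$ to $\hat\beta_i^\top x$, and let
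$$w_i(x)=\frac{\lceil T\alpha\|x\|_{A_i^{-1}}\rceil+2}{T}. \tag{1}$$

**Step-2 Global update.** The unit reads the past uploads and looks for the first $x\in\mathcal X$ satisfying
$$|h(V,f_{i,x})-a_i(x)|>\gamma w_i(x)\quad\text{and}\quad\Phi\big(V[f_{i,x},a_i(x),w_i(x)]\big)\ge\Phi_{\min}. \tag{2}$$
If there is one, it uploads $(x,a_i(x),w_i(x))$, and $V$ is replaced by $V[f_{i,x},a_i(x),w_i(x)]$. This repeats until no such $x$ remains. The server then stores $h_i(x)=h(V,f_{i,x})$ for all $x\in\mathcal X$, and keeps $h_i$ unchanged until unit $i$ is monitored again.

The second condition in (2) matters only when a confidence interval fails. It makes the upload bound hold surely.

#### 3) Monitoring strategy design

The server knows the features and its own selections, so it can compute $A_i$ and $w_i$ without an upload. It ranks the units by
$$u_{it}=h_i(\bar x_{it})+(\gamma+1)\,w_i(\bar x_{it}). \tag{3}$$

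> **Algorithm 1 (SCOM)**
>
> Initialize $V=V_\circ$, and $A_i=I$, $\hat\beta_i=0$, $h_i=0$ for all $i$. For $t=1,\dots,T$:
>
> 1. The server selects the $M$ units with the largest scores (3).
> 2. Each selected unit observes its reward and performs Step-1.
> 3. The selected units perform Step-2, one after another.

### C. Regret and Communication Analysis

**Theorem 1.** *On every instance and for every $\gamma>1$, SCOM satisfies*
$$\mathbb E\,\mathrm{Reg}(T)\le11\gamma\alpha\sqrt{NMpT\ln(1+T)},\qquad U(T)\le\frac{12K(N+p)\ln(6pT)}{\ln\gamma}. \tag{4}$$
*The second bound holds for every realization of the noise.*

To state optimality, consider the protocols with expected regret at most $R$ on every instance. Let $U^*(R)$ be the infimum, over these protocols, of the worst-case value of $\mathbb E\,U(T)$. Define $U^*_{\rm poll}(R)$ in the same way for polling protocols.

Put $P=Np\ln T$. We consider budgets
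$$C_0P^3\sqrt T\le R\le\frac{T}{C_0P^3}, \tag{5}$$
where $C_0$ is a sufficiently large absolute constant. The symbol $\asymp$ hides absolute constants only.

**Theorem 2.** *Under (5),*
$$U^*(R)\asymp K(N+p)\,\frac{\ln T}{\ln(R/\sqrt T)} .$$
*The lower bound holds for one feature array known to everyone in advance. The upper bound holds even if the server sends no messages, so that a unit sees only its own features, whether it is monitored, and its own rewards.*

**Theorem 3.** *Under (5), for every rank bound $K$,*
$$U^*_{\rm poll}(R)\asymp Np\,\frac{\ln T}{\ln(R/\sqrt T)} .$$

The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

For an illustration, fix $N$, $p$ and $\eta\in(0,1/2)$, and let $T$ be large. The optimal numbers of uploads have the following orders.

| Regret budget | Arbitrary triggers | Polling |
|---|---|---|
| $\sqrt T\ln^4T$ | $K(N+p)\ln T/\ln\ln T$ | $Np\ln T/\ln\ln T$ |
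| $T^{1/2+\eta}$ | $K(N+p)/\eta$ | $Np/\eta$ |

In the second row, the total communication does not grow with the horizon. In both rows, a shared representation reduces the order of the worst-case count only if the trigger reads the rewards.

## IV. Conclusions & future work

With server-known features and regret budgets in the range (5), the worst-case message cost of monitoring is governed by the number of parameters of the low-rank model. Under polling, it is governed by the number of entries of the full matrix.

Three questions remain. SCOM works with matrices of size exponential in $n$, and we do not know whether a polynomial-time protocol can match its count. Its regret bound does not improve with the rank, and we have not determined the trade-off below the range (5). Finally, our lower bounds use worst-case features, so particular arrays, such as the powers of time in [1], may need fewer messages.

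## Appendix

### A. The determinant inequality

**Proof of Lemma 1.** Write $V_k=V[f,a_k,w_k]$ for $k=0,1$. We may assume that both sets have positive measure. Put
$$G=G_D(V),\qquad G_k=G_D(V_k),\qquad G_k'=G_{D-\Delta}(V_k),\qquad m'=m_{D-\Delta}.$$

The polynomial $f-a_0$ has absolute value at most $w_0$ on $V_0$. On $V_1$ its absolute value is at least $\gamma(w_0+w_1)-w_1\ge\gamma w_0$, so it is not the zero polynomial.

Let $W$ be the $m_D\times m'$ matrix of multiplication by $f-a_0$, acting on coefficient vectors of polynomials of degree at most $D-\Delta$. It has full column rank. Integrating squares of polynomials gives
$$W^\top G_0W\preceq w_0^2G_0',\qquad W^\top GW\succeq W^\top G_1W\succeq\gamma^2w_0^2G_1' .$$

Since $G\succeq G_0$, all eigenvalues of $G_0^{-1/2}GG_0^{-1/2}$ are at least one. By Cauchy interlacing, its determinant is therefore at least the determinant of its compression to the range of $G_0^{1/2}W$. Thus
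$$\frac{\det G}{\det G_0}\ge\frac{\det(W^\top GW)}{\det(W^\top G_0W)}\ge\gamma^{2m'}\frac{\det G_1'}{\det G_0'} .$$

The same inequality holds with the indices $0$ and $1$ exchanged. When the two are multiplied, the ratios on the right cancel, and we obtain
$$2\Phi(V)-\Phi(V_0)-\Phi(V_1)\ge\frac{4m'}{m_D}\ln\gamma .$$
Finally, $D-j\ge\Delta n$ for $0\le j<\Delta$, so
$$\frac{m'}{m_D}=\prod_{j=0}^{\Delta-1}\frac{D-j}{n+D-j}\ge\Big(\frac{\Delta}{\Delta+1}\Big)^{\Delta}>\frac1e>\frac14 .\qquad\blacksquare$$

**Proof of Proposition 1.** Call a pair $(a,w)$ with $w>0$ *heavy* if $\Phi(V[f,a,w])>\Phi(V)-\frac12\ln\gamma$. Heavy pairs exist because $f$ is bounded on $V$. By Lemma 1, any two heavy pairs satisfy $a_0-\gamma w_0<a_1+\gamma w_1$. Hence
$$h(V,f)=\sup\{a-\gamma w:(a,w)\text{ is heavy}\}$$
is finite and lies in $[a-\gamma w,a+\gamma w]$ for every heavy pair. This is the contrapositive of the claim. $\blacksquare$

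### B. Upper bounds

We use three facts from [3, Theorem 2 and Lemmas 11, 12]. Let $\|\beta\|_2\le1$ and $y_t=\beta^\top x_t+\epsilon_t$, where $x_t$ is predictable, $\|x_t\|_2\le1$, and $\epsilon_t$ is conditionally standard normal. Put $A_t=I+\sum_{s\le t}x_sx_s^\top$ and $\hat\beta_t=A_t^{-1}\sum_{s\le t}x_sy_s$.

- **(F1)** With probability at least $1-\delta$, $\ \|\hat\beta_t-\beta\|_{A_t}\le1+\sqrt{\ln\det A_t+2\ln(1/\delta)}$ for all $t$.
- **(F2)** $\sum_{t\le T}\|x_t\|^2_{A_{t-1}^{-1}}\le2\ln\det A_T\le2p\ln(1+T)$.
- **(F3)** $\|x\|^2_{A_s^{-1}}\le(\det A_t/\det A_s)\,\|x\|^2_{A_t^{-1}}$ for all $x$ and $s\le t$.

We apply them to each unit, replacing its feature by zero in trials that contribute no data.

**Proof of Theorem 1.**

*Uploads.* By Proposition 1 and (2), each upload lowers $\Phi(V)$ by at least $\frac12\ln\gamma$, and $\Phi(V)$ never falls below $\Phi_{\min}$. This gives the second bound in (4).

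*Confidence intervals.* By (F1) with $\delta=1/(NT)$, there is an event $\mathcal E$ of probability at least $1-1/T$ on which $\|\hat\beta_i-\beta_i\|_{A_i}\le\alpha$ for all units and trials. We work on $\mathcal E$. Since $|\beta_i^\top x|\le1$,
$$|a_i(x)-\beta_i^\top x|\le\alpha\|x\|_{A_i^{-1}}+\frac1T\le w_i(x)-\frac1T\qquad(x\in\mathcal X). \tag{6}$$

*The second condition in (2) always holds.* Factor $\beta_i=Q^*c_i^*$, where $Q^*$ has $K$ orthonormal columns. Then $\|c_i^*\|_2\le1$, and the corresponding parameter $\theta^*$ lies in $[-1,1]^n$. Let $r=1/(3pT)$ and $S=\theta^*+[-r,r]^n\subseteq V_\circ$. For $\theta\in S$,
$$\|Qc_i-\beta_i\|_2\le\|Q-Q^*\|_F\|c_i\|_2+\|c_i-c_i^*\|_2\le2r\sqrt{pK}+r\sqrt K\le\frac1T .$$
By (6) and induction, $S$ is contained in every set $V[f_{i,x},a_i(x),w_i(x)]$ that the protocol considers.

To bound $\Phi(S)$, substitute $\theta=\theta^*+(r/2)v$ with $v\in V_\circ$. With the monomials ordered by degree, $\psi_D(\theta)=\Gamma\psi_D(v)$ for a triangular matrix $\Gamma$ whose diagonal entries are at least $(r/2)^D$. Thus $G_D(S)=(r/2)^n\,\Gamma G_D(V_\circ)\Gamma^\top$. Since $D=2n+1$ and $n\ge2$,
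$$\Phi(S)\ge\Phi(V_\circ)-(n+2D)\ln(2/r)\ge\Phi_{\min}.$$
The claim follows from the monotonicity of $\Phi$.

*Regret.* Consequently, at every selection,
$$|h_i(x)-a_i(x)|\le\gamma w_i(x)\qquad\text{for all }i\text{ and all }x\in\mathcal X .$$
Indeed, this holds initially, it is restored by Step-2, and none of its terms changes while unit $i$ is unmonitored. By (6) we also have $|a_i(\bar x_{it})-\mu_{it}|\le w_i(\bar x_{it})$. Using (1) and $\alpha\ge3$,
$$0\le u_{it}-\mu_{it}\le2(\gamma+1)w_i(\bar x_{it})\le4\gamma\alpha\Big(\|x_{it}\|_{A_i^{-1}}+\frac2T\Big),$$
where $A_i$ is taken before trial $t$.

The set $\mathscr A_t$ maximizes the total score, so the regret of trial $t$ is at most $\sum_{i\in\mathscr A_t}(u_{it}-\mu_{it})$. Put $Z=\sqrt{NMpT\ln(1+T)}\ge2M$. Cauchy–Schwarz and (F2) give
$$\sum_t\sum_{i\in\mathscr A_t}\|x_{it}\|_{A_i^{-1}}\le\sqrt2\,Z .$$
The regret on $\mathcal E$ is therefore at most $4(\sqrt2+1)\gamma\alpha Z$. Since $\mathrm{Reg}(T)\le2MT$ always, the complement of $\mathcal E$ adds at most $2M\le Z$ in expectation. This proves (4). $\blacksquare$

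For the rest of the paper assume (5) and put $\rho=R/\sqrt T$. Then $\rho\ge C_0P^3$ and $N,6p\le T$, so $\alpha Z=O(P\sqrt T)$.

**Upper bound in Theorem 2.** Take $\gamma=\sqrt\rho$. Theorem 1 gives $O(n\ln T/\ln\rho)$ uploads and regret $O(\sqrt\rho\,P\sqrt T)$, which is at most $R$ for large $C_0$.

It remains to remove the server's messages. The server can announce one bit to all units in $N$ *signaling* trials: in the $j$th of these, it monitors unit $j$ exactly when the bit is $1$. This is possible because $1\le M<N$. Rewards from signaling trials are discarded.

Group the other trials into blocks of length $\lceil\sqrt T\rceil$. Within a block, use (3) with $h_i$ and $w_i$ frozen at the start of the block. After each block, units $1,\dots,N$ perform Step-2 in order. After each opportunity to upload, the server announces whether an upload occurred and, if so, its content. By (1) and the size of $\mathcal X$, a fixed-length code of $O(p\ln T)$ bits suffices for the content.

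Every unit then knows $V$, whose turn it is, and which trials are signaling trials. The upload bound is unchanged, and in particular $U(T)=O(P)$. On $\mathcal E$, the regret has three parts.

- At most $N\sqrt T+O(Pp\ln T)$ bits are announced. Each costs at most $2MN$, for a total of $O(P^3\sqrt T)$.
- There are at most $Np\log_2(1+T)$ blocks during which some $\det A_i$ more than doubles. They cost $O(P^2\sqrt T)$ in total.
- In the other blocks, (F3) shows that freezing enlarges $\|x\|_{A_i^{-1}}$ by a factor of at most $\sqrt2$. The proof of Theorem 1 bounds their cost by $O(\gamma P\sqrt T)$.

The complement of $\mathcal E$ again adds at most $2M$. The expected regret is $O((P^3+\sqrt\rho\,P)\sqrt T)$, which is at most $R$ for large $C_0$. $\blacksquare$

**Upper bound in Theorem 3.** Poll unit $i$ for $\hat\beta_i$ whenever $\det A_i$ has grown by a factor greater than $\rho$ since its last poll. This takes at most $Np\ln(1+T)/\ln\rho$ uploads.

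Use the score $\hat\beta_i^\top x_{it}+\alpha\|x_{it}\|_{A_i^{-1}}$, with both statistics taken from the last poll, or at their initial values before the first poll. On $\mathcal E$ this score is at least $\mu_{it}$. By (F3), it exceeds $\mu_{it}$ by at most $2\sqrt\rho\,\alpha$ times the current value of $\|x_{it}\|_{A_i^{-1}}$. The expected regret is at most $2\sqrt{2\rho}\,\alpha Z+2M\le R$. $\blacksquare$

### C. Lower bounds

We divide time into windows and show that each window contains an upload with probability greater than $1/16$. A window includes the slots preceding each of its selections.

**Scales.** Put
$$L=\lfloor T/P\rfloor\ge\frac{T}{2P},\qquad J=1+\Big\lfloor\frac{\ln(T/R)}{4\ln\rho}\Big\rfloor,\qquad\kappa=\frac1{\sqrt p},$$
and, for $1\le\ell\le J$,
$$s_\ell=\rho^{2(\ell-J)},\qquad\delta_\ell=\frac{9R}{Ls_\ell}.$$
Since $\ln(T/R)=\frac12\ln T-\ln\rho$, we have $5J\ge4J+1\ge\ln T/(2\ln\rho)$. Hence
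$$\frac{\ln T}{10\ln\rho}\le J\le\ln T. \tag{7}$$
In particular, $NpJ$ windows of length $L$ fit into the horizon. All features in leftover trials are zero.

Using $1/s_1\le\sqrt{T/R}$ and (5), for large $C_0$ we have
$$\delta_\ell\le18P\sqrt{R/T}\le\frac{\kappa}{64},\qquad \delta_\ell^2L\sum_{k<\ell}s_k^2\le\frac{162R^2}{L\rho^4}\le\frac{324P}{\rho^2}\le\frac1{256}. \tag{8}$$
By Pinsker's inequality, Gaussian vectors with identity covariance and means $v,v'$ are within $\|v-v'\|_2/2$ in total variation. So (8) has the following consequence.

**(∗)** Shifting one unit's mean reward by $\delta_\ell s_k$ throughout one window at each scale $k<\ell$ changes the law of the rewards by at most $1/32$ in total variation.

We draw a reward for every unit in every trial, whether or not it is observed. The *muted run* of a window is obtained by running the protocol normally up to that window, and then recording every slot of the window as silent. Decision rules are extended arbitrarily to histories that cannot otherwise occur.

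The selections in the muted run depend only on the coins and the rewards before the window. The real run agrees with the muted run until the first attempted upload.

**Lower bound in Theorem 2.**

*Step 1: the matrices.* Reserve $N_0=\min(M-1,N-M-1)$ units as *helpers*. Put $\sigma=1$ if $N_0=M-1$, and $\sigma=-1$ otherwise. At least $N/2+1$ units remain, so they contain at least $N/4$ disjoint pairs.

A *duel* consists of two variable entries of $B$, one assigned to each member of a pair. Every variable entry takes values in $[0,\kappa]$.

- If $p\le N$, each pair has one duel for each $j\le K$, between the $j$th entries of its two members. Each helper has coefficient vector $\kappa e_1$, and all remaining entries are zero. Put $j_0=1$.
- If $p>N$, use $K$ pairs, or all pairs if there are fewer. At least $K/4$ pairs are used. The members of a used pair share one coefficient vector, whose last entry is $\kappa$. For each $j\le(p-1)/2$ there is a duel between entry $2j-1$, assigned to the first member, and entry $2j$, assigned to the second. Helpers copy the vector of the first pair, and all remaining columns are zero. Put $j_0=p$.

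In both cases the variable entries can be chosen freely, and every choice gives a matrix of rank at most $K$ with column norms at most one. The number $d$ of duels is at least $KN/4$ in the first case and at least $Kp/16$ in the second. Hence $n/32\le d\le Np$.

*Step 2: the features.* Each duel receives $J$ consecutive windows. In its $\ell$th window, each duelist has feature $\sigma s_\ell e_j$, where $j$ is the row of its assigned entry. Helpers have feature $\sigma e_{j_0}$, and all other units have feature zero. Each variable entry therefore affects the rewards of only one unit, and only during its own duel.

The duelists occupy ranks $M$ and $M+1$, with ties broken suitably. The $M-1$ units above them are the helpers if $\sigma=1$, and the units with zero features if $\sigma=-1$. These $M-1$ units and the better duelist form an optimal set. Every other selection loses at least the difference between the duelists' means.

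*Step 3: four distributions.* Under $\mathbb P_{00}$, the two entries of each duel are equal. Their common value is uniform on $[0,\kappa/2]$, independently across duels.

Fix one duel and its $\ell$th window. Obtain $\mathbb P_{10}$, $\mathbb P_{01}$ and $\mathbb P_{11}$ by adding $\delta_\ell$ to its first entry, its second entry, or both. By (8), all four laws are mixtures of valid instances.

Let $Y$ and $Y'$ be the rewards of the first and second duelists within the window. Let $H$ contain the coins, all rewards before the window, and the rewards of the other units within it. Then, in total variation:

- The laws of $(H,Y')$ under $\mathbb P_{10}$ and $\mathbb P_{00}$ differ by at most $1/32$. This follows from (∗) after conditioning on the uniform variables.
- The laws of $(H,Y)$ under $\mathbb P_{10}$ and $\mathbb P_{11}$ differ by at most $1/32$, for the same reason.
- The laws $\mathbb P_{11}$ and $\mathbb P_{00}$ differ by at most $\delta_\ell/(\kappa/2)\le1/32$, since they differ only by a shift of one uniform variable.

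Symmetric statements hold for $\mathbb P_{01}$. Thus neither duelist alone can reliably tell that the tie has been broken.

*Step 4: silence is costly.* Let $E'$ be the event that the second duelist attempts an upload in the muted run. Let $E$ be the event that some other unit does. Then $E'$ is determined by $(H,Y')$, and $E$ is determined by $(H,Y)$. The real run has an upload in the window exactly on $E\cup E'$.

Suppose that $\mathbb P_{00}(E\cup E')\le1/16$. By Step 3,
$$\mathbb P_{10}(E\cup E')\le\Big(\frac1{16}+\frac2{32}\Big)+\Big(\frac1{16}+\frac1{32}\Big)=\frac7{32},$$
and the same bound holds under $\mathbb P_{01}$.

The optimal sets from Step 2 under $\mathbb P_{10}$ and $\mathbb P_{01}$ are fixed and distinct. The muted run uses at least one of them in at most half of the window's trials. So for one of the two alternatives, say $\mathbb P_{10}$, the event $F$ that its optimal set is used in at most half of the trials satisfies $\mathbb P_{00}(F)\ge1/2$. As $F$ is determined by $H$,
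$$\mathbb P_{10}\big(F\setminus(E\cup E')\big)\ge\frac12-\frac1{32}-\frac7{32}=\frac14 .$$
On this event the real regret is at least $Ls_\ell\delta_\ell/2=9R/2$. The expected regret under $\mathbb P_{10}$ is then at least $9R/8$, a contradiction.

Each of the $dJ$ windows therefore contains an upload with probability greater than $1/16$ under the single law $\mathbb P_{00}$. By (7), some instance has
$$\mathbb E\,U(T)\ge\frac{dJ}{16}\ge\frac{K(N+p)\ln T}{5120\ln\rho}.\qquad\blacksquare$$

**Lower bound in Theorem 3.** Give each unit–coordinate pair $(i,j)$ its own $J$ consecutive windows. In the $\ell$th of these, unit $i$ has feature $s_\ell e_j$ and all other units have feature zero.

Fix such a window. Compare $B=0$ with the two rank-one matrices whose only nonzero column is $\beta_i=\pm\delta_\ell e_j$. Omitting unit $i$ costs $s_\ell\delta_\ell$ per trial under the plus sign. Selecting it costs the same under the minus sign.

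Let $H$ contain the coins and the rewards before the window. For a polling protocol, $H$ determines the muted selections and also whether the window contains an upload. Suppose an upload has probability at most $1/16$ under $B=0$.

For one of the two signs, with probability at least $1/2$ under $B=0$, the muted run makes the wrong choice for that sign in at least half of the trials. By (∗), under that alternative this happens with no upload with probability at least
$$\frac12-\frac1{16}-\frac1{32}>\frac14 .$$
The expected regret under that alternative then exceeds $9R/8$, a contradiction. Summing over the windows and using (7), the instance $B=0$ has
$$\mathbb E\,U(T)\ge\frac{NpJ}{16}\ge\frac{Np\ln T}{160\ln\rho}.\qquad\blacksquare$$
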